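# Reversed gradient measurements make the cost of variational optimization scale with depth instead of parameter count

Claude

*Autonomous unpublished manuscript*

We determine the measurement cost of converging to a strongly convex optimum of a black-box variational circuit with $p$ parameters in $L$ layers. Every algorithm that runs the circuit only forward needs $\Omega(p^2/\epsilon)$ executions to reach a small error $\epsilon$, even with arbitrary measurements and unlimited quantum memory. A gradient measurement that also runs the circuit backward needs $O(pL/\epsilon)$ executions, and we prove this optimal among all algorithms that traverse the circuit a bounded number of times per shot. For an $s$-sparse optimum the two costs are $sp/\epsilon$ and $sL/\epsilon$, up to a logarithm, and the gap can be exponential in the number of qubits. The objective observable is known, and no algorithm is confined to the vicinity of the optimum.

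*Introduction.*—A variational algorithm minimizes $f(\theta)=\langle\theta|H|\theta\rangle$ by repeatedly preparing and measuring a parameterized state. Harrow and Napp [1] asked whether measuring $\nabla f$ can make it converge faster than measuring $f$. They proved a polynomial advantage over algorithms that measure the energy only near the optimum.

That restriction matters. The parameter-shift rule [2] estimates a derivative from an energy measurement at a distant point. For Pauli generators, it matches the variance of the usual Hadamard test up to a constant, provided the same terms of $H$ are read out. Two questions therefore remain. Can a low-depth gradient measurement beat *every* energy-based strategy? If so, what is the best such measurement? We answer both for layered circuits with black-box gates.

Consider the ansatz

$$|\theta\rangle=W_LR(\theta_L)W_{L-1}\cdots W_1R(\theta_1)W_0|0^n\rangle,\qquad R(\theta_\ell)=e^{-i\sum_a\theta_{\ell a}Q_a}. \tag{1}$$

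The $W_\ell$ are fixed unitaries. Each layer has $w$ commuting Pauli generators $Q_a$, so there are $p=Lw$ parameters. Following [1], write $H=E\,\mathbb E_XP_X$ for a random signed Pauli operator $P_X$.

Our algorithms use the reversed Hadamard test of Li *et al.* [3]. Let $|\psi\rangle$ be the state just after layer $\ell$, and let $U$ be the rest of the circuit. Prepare $|\theta\rangle=U|\psi\rangle$ and an ancilla in $|+\rangle$. Apply $P_X$ if the ancilla is $0$, and then undo $U$. The result is

$$\big(|0\rangle\,U^\dagger P_XU|\psi\rangle+|1\rangle|\psi\rangle\big)/\sqrt2 .$$

Measure $Y$ on the ancilla and all the $Q_a$ together, with outcomes $b$ and $q_a$. Then

$$\mathbb E[2E\,b\,q_a]=2\,\mathrm{Im}\langle\psi|U^\dagger HUQ_a|\psi\rangle=\partial f/\partial\theta_{\ell a}. \tag{2}$$

Thus $L$ shots give an unbiased estimate of the whole gradient, with entries $\pm2E$. The parameter-shift rule takes $p$ shots to do the same.

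Our main results are two lower bounds, summarized in Table I. The first says that no algorithm can obtain this saving without reversing the circuit. The second says that no algorithm with a bounded number of traversals per shot can save more. In the language of backpropagation, a backward pass removes the cost of the width, while the cost of the depth remains.

| Algorithms | Arbitrary optimum | $s$-sparse optimum |
|---|---|---|
| Forward only, any depth and quantum memory | $\Theta(p^2/\epsilon)$ | $\tilde\Theta(sp/\epsilon)$ |
| A fixed number $K\ge2$ of passes per shot, in either direction | $\Theta(pL/\epsilon)$ | $\tilde\Theta(sL/\epsilon)$ |

TABLE I. Circuit executions needed to reach error $\epsilon$ on the strongly convex problems defined below, for $\epsilon\le c/s$. The middle column is the case $s=p$. The tilde hides one factor of $\log 2p$ in the upper bound.

*Prior work.*—The lower bounds of [1] concern a black-box observable and an oracle that measures one value or one derivative per query. Coyle *et al.* [4] give a Cramér–Rao bound for recovering a gradient from a particular shot-noise oracle. Sulimov and Lehmann [5] point out the lack of a bound covering all circuit designs and coherent access.

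Simultaneous measurement of gradient components has been developed for several circuit families [3, 6–8], and we claim no novelty for the test (2). Abbas *et al.* [9] rule out single-copy backpropagation using an unknown input state and exponentially many generators. They note that this information-theoretic argument does not extend to circuits started from $|0^n\rangle$. Our second bound applies to such circuits, with any number of generators, when their gates are black boxes. Faster gradient estimation is possible with long coherent computations [10], or with many copies and a classical model of the circuit [9]. Both use inverses.

Inverses are known to be necessary for the quadratic speedup in amplitude estimation [11] and for efficiently learning some out-of-time-order correlators [12]. Here they change the dependence on $p$, and one use per shot suffices.

Our proofs borrow several ideas. We choose a favorable dilation of a measurement, as in quantum metrology [13]. We use the principle that decoherence removes the speedup of quantum search [14], and a hybrid argument from [15]. We also count how much an algorithm has extracted from a random oracle, in the spirit of [16].

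*Black-box model.*—The generators are $Q_a=Z^{a_1}\otimes\cdots\otimes Z^{a_k}$, where $a$ ranges over any fixed set of $w$ nonzero $k$-bit strings. We call these $k$ qubits the *port*. Examples are a layer of single-qubit rotations ($w=k$) and the pool of all strings ($w=2^k-1$). Any commuting Pauli layer takes this form after Clifford gates are absorbed into the neighboring $W_\ell$.

The observable is $H=Z$ on a specified qubit. The algorithm knows $H$ and the $Q_a$, and accesses the $W_\ell$ as black boxes. It may use controlled calls, ancillas, and arbitrary operations on all $n$ qubits. We consider two classes of algorithms.

A *forward algorithm* is any quantum algorithm that calls the $W_\ell$ but never their inverses. This class contains all energy-based methods, the derivative measurements of every order in [1], and collective measurements on many output states.

A *$K$-pass algorithm* consists of runs, or shots. Each run starts from fresh qubits and makes at most $K$ passes, one after another. A pass calls either $W_0,\dots,W_L$ or $W_L^\dagger,\dots,W_0^\dagger$, in that order. Calls may be skipped, and arbitrary operations may be inserted between them. A run ends by reporting at most $B$ classical bits, and may depend on all earlier reports. The parameter $B$ is arbitrary and affects only the size of our hard instances. The test (2) uses two passes.

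Let $\mathcal X=\{\theta:\|\theta\|_1\le\rho\}$, where $\rho$ is an absolute constant fixed in Section I of the Supplemental Material. For $1\le s\le p$, let $\mathcal C_s^\epsilon$ be the set of circuits (1) with two properties:

1. $f$ is $\frac12$-strongly convex on $\mathcal X$ in the 2-norm.
2. Some $\theta^\circ\in\mathcal X$ with at most $s$ nonzero entries has $f(\theta^\circ)\le\min_{\mathcal X}f+\epsilon/2$.

The second property is vacuous for $s=p$. For an algorithm $\mathcal A$ with output $\hat\theta\in\mathcal X$, define

$$\mathrm{Err}(\mathcal A,\mathcal C_s^\epsilon)=\sup_{\mathcal C_s^\epsilon}\Big[\mathbb E f(\hat\theta)-\min_{\mathcal X}f\Big].$$

Only the output has to lie in $\mathcal X$. Below, $c$ and $C$ denote small and large positive absolute constants.

*Lower bounds.*—We begin with algorithms that never reverse the circuit.

**Theorem 1** (Lower bound for forward algorithms)**.** *Let $\epsilon\le c/s$ and $n\ge C(kL+\log(1/\epsilon))$. A forward algorithm with $\mathrm{Err}(\mathcal A,\mathcal C_s^\epsilon)\le\epsilon$ makes $\Omega(sp/\epsilon)$ calls to $W_L$. This holds even if $W_0,\dots,W_{L-1}$ are known.*

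The proof is in Section II of the Supplemental Material. On the inputs it actually receives, we take $W_L$ to be a random isometry with a prescribed value of $W_L^\dagger HW_L$. The distributions for two neighboring instances can be coupled so that the isometries differ in only one column. Different parameters correspond to orthogonal columns, and a forward call must divide its amplitude among them. A random phase on the relevant column then acts as a hidden counter of its uses, which prevents a Grover-type speedup.

Once inverses are allowed, the obstruction is the depth.

**Theorem 2** (Lower bound with reversal)**.** *Let $\epsilon\le c/s$ and $n\ge C(k+\log(BKL/\epsilon))$. A $K$-pass algorithm with $\mathrm{Err}(\mathcal A,\mathcal C_s^\epsilon)\le\epsilon$ makes $\Omega(sL/(K^3\epsilon))$ runs.*

Section III of the Supplemental Material contains the proof. The hard circuit passes a state along a chain of secret vectors, one per layer. To learn about a layer, the algorithm must remove amplitude from the chain at or next to that layer. Such amplitude can be supplied only from the two ends of the chain, so each pass has a constant budget to share among all $L$ layers.

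The proofs also bound the cost of estimating one gradient to $\infty$-norm error $\eta\le c$ with probability $2/3$. Forward algorithms need $\Omega(p/\eta^2)$ calls, and $K$-pass algorithms need $\Omega(L/(K^3\eta^2))$ runs. In particular, a polylogarithmic number of successive passes cannot implement backpropagation, even if they are all performed coherently.

*Upper bounds.*—Stochastic gradient descent (SGD) and stochastic mirror descent (SMD) match both theorems.

**Theorem 3** (Upper bounds)**.** *Let $\epsilon\le1$ and $s_*=\min(p,s\log2p)$. Error $\epsilon$ on $\mathcal C_s^\epsilon$ is achieved by a 2-pass algorithm with $O(s_*L/\epsilon)$ runs. It is also achieved by a forward algorithm with $O(s_*p/\epsilon)$ runs that measures only the energy.*

The proof, in Section IV of the Supplemental Material, combines (2) with standard convergence results. Up to the logarithm, the advantage of low-depth gradient measurements is therefore exactly the width $w=p/L$.

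**Corollary** (Exponential separation)**.** *Take $L=s=1$, $w=2^k-1$, a small constant $\epsilon$, and $n=Ck$. Reversed gradient measurements optimize every circuit in $\mathcal C_1^\epsilon$ with $O(n)$ runs. Every forward algorithm needs $2^{\Omega(n)}$ calls.*

For such a large pool, SMD uses few runs but handles exponentially long vectors. On the hard family of Theorem 1, this can be avoided. Section IV of the Supplemental Material gives a 2-pass algorithm for that family with $O(1/\epsilon)$ runs and polynomial time, so the separation also holds for running time.

*Conclusion.*—Low-depth gradient measurements have an advantage that no parameter-shift rule can reproduce. It comes from running the circuit backward, and it equals the number of commuting parameters in a layer. Without reversal, the $p^2/\epsilon$ cost of single-shot SGD [1] is already optimal, even against fault-tolerant algorithms.

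These are worst-case black-box statements. Known structure, such as small light cones, can lower both costs. We have not determined the best dependence on $K$. Theorem 2 also does not cover algorithms that interleave their passes, such as those that move many copies through the circuit in lockstep [9].

---

# Supplemental Material

## I. From optimization to testing

Set $\gamma=20\sqrt{\epsilon/s}$. Let $\mathcal G$ be the set of $g\in\{0,\pm\gamma\}^p$ with $\|g\|_0\le s$, where $\|g\|_0$ counts nonzero entries. Since $\|g\|_1\le20\sqrt{s\epsilon}$, the assumption $\epsilon\le c/s$ makes $\|g\|_1$ as small as we need.

For $j=(\ell,a)$ and $y=(y_1,\dots,y_L)\in(\{0,1\}^k)^L$, put $\chi_j(y)=(-1)^{a\cdot y_\ell}$. These functions have mean zero and are orthonormal for uniform $y$. Both hard families assign to each $g\in\mathcal G$ a random circuit with a deterministic objective of the form

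$$f_g=-\kappa\Big(\tfrac12|\mathsf a|^2+\mathrm{Re}\,\bar{\mathsf a}\mathsf b\Big),\qquad \mathsf a(\theta)=\mathbb E_y e^{-i\theta\cdot\chi},\qquad \mathsf b(\theta)=\mathbb E_y\big[h_g\,e^{-i\theta\cdot\chi}\big]. \tag{S1}$$

Here $\kappa\in[1,2]$, and the function $h_g(y)$ satisfies $\|h_g\|_\infty\le4\|g\|_1$ and $\mathrm{Im}\,\mathbb E_y[h_g\chi_j]=g_j$.

Let $\mu_g$ be the output distribution of an algorithm, averaged over the random circuit. Suppose $\|g\|_0<s$ and $g_j=0$. We call $j$ *exposed at $g$* if one of the neighbors $g'=g\pm\gamma e_j$ has total variation distance $\mathrm{TV}(\mu_g,\mu_{g'})>1/4$.

**Lemma 1.** *For a suitable absolute constant $\rho\le1/4$, all circuits with objectives (S1) lie in $\mathcal C_s^\epsilon$. If $\mathrm{Err}(\mathcal A,\mathcal C_s^\epsilon)\le\epsilon$, then some $g$ has more than $p/8$ exposed coordinates.*

*Proof.* Differentiate along a Euclidean unit vector $u$, with $\|\theta\|_1\le1$. We have $\mathbb E_y(u\cdot\chi)=0$, $\mathbb E_y(u\cdot\chi)^2=1$, and $|e^{-i\theta\cdot\chi}-1|\le\|\theta\|_1$. Hence $|\mathsf a-1|$, $|\mathsf a'|$ and $|\mathsf a''+1|$ are at most $\|\theta\|_1$, while $|\mathsf b|$, $|\mathsf b'|$ and $|\mathsf b''|$ are at most $4\|g\|_1$. It follows that

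$$\nabla f_g(0)=-\kappa g,\qquad \|\nabla^2f_g(\theta)-\kappa I\|\le C_1(\|\theta\|_1+\|g\|_1) \tag{S2}$$

for an absolute constant $C_1\ge1$.

Take $\rho=1/(4C_1)$, and take $c$ small enough that $\|g\|_1\le\rho$. Then $f_g$ is $\frac12$-strongly convex on $\mathcal X$. Integrating (S2) gives $\|\nabla f_g(g)\|_2\le2C_1\|g\|_1\|g\|_2$, so

$$f_g(g)-\min_{\mathcal X}f_g\le\|\nabla f_g(g)\|_2^2\le Cs\epsilon^2\le\epsilon/2 .$$

This proves membership in $\mathcal C_s^\epsilon$.

By strong convexity, an algorithm with error $\epsilon$ has $\mathbb E\|\hat\theta-g\|_2^2\le12\epsilon$. Call $j$ a mistake if $g_j\neq0$ and $\hat\theta_jg_j\le0$. For every $g\in\mathcal G$, the expected number of mistakes is at most $12\epsilon/\gamma^2=0.03s$.

We finish by Assouad's method. Suppose every $g$ has at most $p/8$ exposed coordinates. Draw the entries of $g$ independently, each nonzero with probability $q=s/(2p)$ and with a uniform sign. Let $g^j$ be $g$ with entry $j$ set to zero. Let $\mathcal E_j$ be the event that $\|g^j\|_0<s$ and $j$ is not exposed at $g^j$.

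Markov's inequality gives $\Pr[\|g^j\|_0<s]\ge1/2$. Since $g_j=0$ with probability at least $1/2$, independently of $g^j$,

$$\sum_j\Pr[j\text{ exposed at }g^j]\le2\sum_j\Pr[j\text{ exposed at }g]\le p/4 .$$

Thus $\sum_j\Pr[\mathcal E_j]\ge p/4$. On $\mathcal E_j$ we have $g\in\mathcal G$, and the two signs of $g_j$ give output distributions within distance $1/2$. So $j$ is a mistake with conditional probability at least $q/4$. The expected number of mistakes, counted only when $g\in\mathcal G$, is at least $qp/16=s/32>0.03s$. This is a contradiction. ∎

The next two sections bound the number of exposed coordinates for algorithms with any classical output. This also gives the stated bounds for gradient estimation. Indeed, take $s=1$ and $\gamma=3\eta$. By (S2), an estimator of $\nabla f(0)$ with error $\eta$ and success probability $2/3$ exposes every coordinate at $g=0$.

## II. Proof of Theorem 1

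Let the algorithm make $T\le sp/\epsilon$ calls to $W_L$.

### A. The hard family

The data space $\mathcal S$ consists of the port and $L-1$ storage registers of $k$ qubits each. The gate $W_0$ prepares $|o\rangle=|+\rangle^{\otimes kL}$. For $1\le\ell<L$, the gate $W_\ell$ swaps the port with storage register $\ell$. The state entering $W_L$ is then $e^{-i\theta\cdot\chi}|o\rangle$, with $\chi_j$ regarded as a diagonal operator.

The vectors $|o\rangle$ and $|j\rangle=-i\chi_j|o\rangle$ are orthonormal. Define

$$|g\rangle=\sum_jg_j|j\rangle,\qquad M_g=-\tfrac12\big(|o\rangle\langle o|+|o\rangle\langle g|+|g\rangle\langle o|\big),$$

so that $\|M_g\|\le3/4$. Add two work qubits to form $\mathcal R=\mathcal S\otimes\mathbb C^4$, and identify $\mathcal S$ with $\mathcal S\otimes|00\rangle$. Let $H$ be $Z$ on the first work qubit, with eigenprojectors $P_\pm$.

Call an isometry $V:\mathcal S\to\mathcal R$ a *dilation* of $M_g$ if $V^\dagger HV=M_g$. Equivalently, $(P_\pm V)^\dagger P_\pm V=(I\pm M_g)/2$. Dilations therefore exist, and any two differ by a unitary commuting with $H$. Let $U$ be Haar random among such unitaries. The distribution of the *random dilation* $UV$ does not depend on the choice of $V$.

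The gate $W_L$ will act on $\mathcal S$ as a random dilation. The objective is then (S1) with $\kappa=1$ and $h_g=i\,g\cdot\chi$.

### B. Extending the dilation to a unitary

We must ensure that inputs outside $\mathcal S$ are useless. Add a password register of dimension $R$, initially $|0\rangle$, and choose a uniformly random permutation $\tau$ of its basis. The gate $W_L$ first applies $\tau$ to the password if the $\mathcal R$ register lies in $\mathcal S^\perp$. Then, if the password is $0$, it applies a unitary extension of the random dilation.

Let $O^\tau$ agree with $W_L$ except on $\mathcal S^\perp\otimes|\tau^{-1}(0)\rangle$. On that subspace it only raises a fresh flag qubit. This is an isometry. It depends on the dilation only through inputs in $\mathcal S\otimes|0\rangle$, and it maps no other input into the unflagged space $\mathcal R\otimes|0\rangle$.

We replace $W_L$ by such isometries, using the hybrid of [15]. Choose $\tau_1$ uniformly and put $x_1=\tau_1^{-1}(0)$. Choose $x_2,\dots,x_T$ independently and uniformly, and put $\tau_{t+1}=\tau_t\circ(x_t\ x_{t+1})$. Each $\tau_t$ is uniform and sends $x_t$ to $0$.

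In the hybrid experiment, call $t$ uses $O^{\tau_t}$. This agrees with the true gate for $\tau=\tau_T$ unless the password is one of $x_t,\dots,x_T$. The hybrid state before call $t$ is independent of these values, so its expected weight on them is at most $T/R$. By telescoping, the final states differ by at most $2T\sqrt{T/R}$ in expected norm. This is at most $0.01$ for $R=CT^3$, which fits in the stated number of qubits. We work in the hybrid experiment from now on.

### C. Changing one column

Fix $g$ and $j$ with $g_j=0$, and let $g'=g\pm\gamma e_j$. Write $M=M_g$ and $\Pi=|j\rangle\langle j|$, and note that $M|j\rangle=0$.

**Lemma 2.** *For each dilation $V$ of $M$, there are $\beta\in(0,2\gamma^2]$ and a vector $z$ such that*

$$V'=V(I-\beta\Pi)+|z\rangle\langle j|$$

*is a dilation of $M_{g'}$. The vector $z$ is orthogonal to the range of $V$ and to $HV|j\rangle$, and $\|z\|^2=2\beta-\beta^2$.*

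*Proof.* Put $F=HV-VM$. Then $V^\dagger F=0$ and $V^\dagger HF=F^\dagger F=I-M^2$. The vector

$$z_0=\mp\tfrac\gamma2F(I-M^2)^{-1}|o\rangle$$

therefore satisfies $V^\dagger z_0=0$, $V^\dagger Hz_0=\mp\frac\gamma2|o\rangle$, and $\|z_0\|^2\le\gamma^2$.

The space $\mathrm{ran}\,V+H\,\mathrm{ran}\,V$ is invariant under $H$ and fills at most half of each eigenspace. In its orthogonal complement, choose $z_1$ in one eigenspace with $\langle z_1|H|z_1\rangle=-\langle z_0|H|z_0\rangle$. Then $\|z_1\|\le\|z_0\|$. The sum $z=z_0+z_1$ has $\langle z|H|z\rangle=0$ and $\|z\|^2\le2\gamma^2$.

Define $\beta$ by $(1-\beta)^2+\|z\|^2=1$. Direct multiplication gives $V'^\dagger V'=I$ and

$$V'^\dagger HV'=M\mp\tfrac\gamma2\big(|o\rangle\langle j|+|j\rangle\langle o|\big)=M_{g'} .$$

Finally, $\langle j|V^\dagger H|z\rangle=\mp\frac\gamma2\langle j|o\rangle=0$. ∎

### D. The hidden counter

Let $D_\alpha$ multiply $\mathrm{span}\{V|j\rangle,HV|j\rangle\}$ by $e^{i\alpha}$ and fix its orthogonal complement. It commutes with $H$. It fixes $z$, and because $M|j\rangle=0$, it also fixes the range of $V(I-\Pi)$. With $\alpha$ uniform, the pair

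$$UD_\alpha V=U\big[V(I-\Pi)+e^{i\alpha}V\Pi\big],$$
$$UD_\alpha V'=U\big[V(I-\Pi)+(1-\beta)e^{i\alpha}V\Pi+|z\rangle\langle j|\big]$$

is a coupling of the random dilations of $M_g$ and $M_{g'}$.

Fix $U$ and the permutations. Purify the algorithm, and regard its state as a square-integrable function of $\alpha$. Multiplication by $e^{i\alpha}$ raises the Fourier index $\nu$ by one. Initially $\nu=0$, and the algorithm's own gates do not change it. Put $\omega=(1-\beta)^\nu$, so that $0\le\omega\le I$.

Let $O$ and $O'$ be the isometries of one call in the two experiments. From now on, $\Pi$ also projects onto password $0$ and onto an active control qubit. The three terms in $UD_\alpha V'$ have mutually orthogonal ranges, which are also orthogonal to the images of all other inputs. Hence

$$O^\dagger\omega O=\omega(I-\beta\Pi),$$
$$O'^\dagger\omega O'=\omega\big(I-\beta(1-\beta)^2\Pi\big),$$
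$$O^\dagger\omega O'=\omega\big(I-(2\beta-\beta^2)\Pi\big).$$

Let $\Psi_t,\Psi_t'$ be the states before call $t$, and let $\Psi,\Psi'$ be the final states. Put $N=\sum_t\|\Pi\Psi_t\|^2$. Summing the first two identities over the calls gives

$$\|(I-\omega)\Psi\|^2\le1-\langle\Psi|\omega|\Psi\rangle\le\beta N,\qquad \sum_t\|\omega^{1/2}\Pi\Psi'_t\|^2\le\frac1{\beta(1-\beta)^2}.$$

The third identity, the Cauchy–Schwarz inequality and $\beta\le1/2$ now give

$$|1-\langle\Psi|\omega|\Psi'\rangle|\le2\beta\sum_t\|\Pi\Psi_t\|\,\|\omega^{1/2}\Pi\Psi'_t\|\le4\sqrt{\beta N}.$$

Therefore $|1-\langle\Psi|\Psi'\rangle|\le5\sqrt{\beta N}$, and the two output distributions are within distance $\sqrt{10}\,(\beta N)^{1/4}$.

Let $N_j(g)$ be the average of $N$ over $U$ and the permutations. Since $UD_\alpha$ is Haar distributed, $N_j(g)$ is the expected total query weight on $|j\rangle$ in one experiment, the same for every $j$. The vectors $|j\rangle$ are orthogonal, so $\sum_jN_j(g)\le T$. By Jensen's inequality and Section II B,

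$$\mathrm{TV}(\mu_g,\mu_{g'})\le0.02+\sqrt{10}\,\big(2\gamma^2N_j(g)\big)^{1/4}.$$

At most $C\gamma^2T$ coordinates are thus exposed at any $g$. Lemma 1 gives $T=\Omega(p/\gamma^2)=\Omega(sp/\epsilon)$. ∎

## III. Proof of Theorem 2

Let the algorithm make $T\le sL/\epsilon$ runs. We take $D$ to be a sufficiently large fixed polynomial in $T,B,K,L$ and $1/\gamma$. The construction uses $O(k+\log L+\log D)$ qubits, as allowed by the theorem.

### A. The hard family

Write $g_\ell$ for the part of $g$ in layer $\ell$, and define a distribution on $k$-bit strings by

$$\pi_\ell(y)=2^{-k}\Big(1+2\sum_ag_{\ell a}(-1)^{a\cdot y}\Big)\ \ge\ 2^{-k-1}.$$

The *chain register* consists of a clock with values $0,\dots,L+1$, the port, and a space $\mathbb C^D\oplus\mathbb C|\bot\rangle$. Choose independent Haar-random unit vectors $\phi_{\ell y}\in\mathbb C^D$. We call $(\phi_{\ell y})_y$ *key $\ell$*. For $1\le\ell\le L$, put

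$$\xi_\ell=|\ell\rangle\sum_y\sqrt{\pi_\ell(y)}\,|y\rangle|\phi_{\ell y}\rangle .$$

Let $\xi_0$ be the all-zero state, and let $\xi_{L+1}$ be a known basis state with clock $L+1$. The unitary

$$S_\ell=I-|\xi_\ell-\xi_{\ell+1}\rangle\langle\xi_\ell-\xi_{\ell+1}|$$

exchanges $\xi_\ell$ with $\xi_{\ell+1}$. Define a known reference chain in the same way, with the same endpoints and with intermediate vectors $|\ell\rangle|+\rangle^{\otimes k}|\bot\rangle$.

Add a branch qubit. The gate $W_\ell$ applies $S_\ell$ on branch $1$ and its reference version on branch $0$. In addition, $W_0$ begins with a Hadamard gate on the branch qubit. The gate $W_L$ ends with a fixed rotation of that qubit, chosen so that $H$ measures $-(e^{i\pi/4}|0\rangle\langle1|+\mathrm{h.c.})$.

After layer $\ell$, the component along the chain vector advances. The rest stays at clock $\ell$ until the end. The amplitude reaching $\xi_{L+1}$ is thus $\mathsf a(\theta)$ on branch $0$. On branch $1$ it is $\mathsf a_g=\mathbb E_y[r_g\,e^{-i\theta\cdot\chi}]$, where $r_g(y)=\prod_\ell2^k\pi_\ell(y_\ell)$.

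The parts left behind on the two branches are orthogonal, because only the reference branch carries $|\bot\rangle$. Hence $f_g=-\mathrm{Re}(e^{i\pi/4}\bar{\mathsf a}\,\mathsf a_g)$. This is (S1) with $\kappa=\sqrt2$ and $h_g=(1+i)(r_g-1)/2$.

Every call to $W_\ell^{\pm1}$ can be simulated by known gates and one call to $S_\ell$. To control or skip a call, swap in the known vector $|1\rangle|0^k\rangle|\bot\rangle$, which every $S_\ell$ fixes. After purification, a run therefore consists of passes through the $S_\ell$, separated by known unitaries.

In the next three subsections we study one run with freshly drawn keys. All norms are $L^2$ norms over the keys. We write $\mathbb E_\ell$ for the average over key $\ell$, and $\langle\xi|F\rangle$ for the partial inner product on the chain register.

### B. A run can hold only a few keys

By a *polynomial* we mean a vector-valued polynomial in the entries of the keys, without complex conjugates.

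**Lemma 3.** *If $F$ is a polynomial of degree at most $m$ and $1\le\ell\le L$, there is a polynomial $G$ of degree at most $m-1$ with*

$$\|\langle\xi_\ell|F\rangle-G\|\le\|F\|/\sqrt D .$$

*For $m=0$, we have $G=0$. The same holds for polynomials in key $\ell$ alone, with the other keys held fixed.*

*Proof.* First consider one unit vector $z\in\mathbb C^D$. Let $F=(F_1,\dots,F_D)$ be homogeneous of degree $m$ in $z$, and put $F_*=\sum_i\bar z_iF_i$ and $G_*=\sum_i\partial_iF_i$. For a standard complex Gaussian $z$, integration by parts gives

$$\langle G_*,F_*\rangle_{\rm G}=\|G_*\|_{\rm G}^2,\qquad \|F_*\|_{\rm G}^2=\|F\|_{\rm G}^2+\|G_*\|_{\rm G}^2 .$$

The Gaussian mean of a homogeneous function of degree $2t$ is $(D)_t=D(D+1)\cdots(D+t-1)$ times its spherical mean. For $m\ge1$, we obtain on the sphere

$$\Big\|F_*-\frac{G_*}{D+m-1}\Big\|^2=\frac{\|F\|_{\rm G}^2+\|G_*\|_{\rm G}^2}{(D)_{m+1}}-\frac{\|G_*\|_{\rm G}^2}{(D)_m(D+m-1)}\le\frac{\|F\|^2}{D}.$$

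For $m=0$, we have $\|F_*\|^2=\|F\|^2/D$ directly. The errors from different degrees are orthogonal, by invariance under a phase rotation of $z$. So the bound extends to all polynomials.

Apply it with $z=\phi_{\ell y}$ to the component $F_y$ of $F$ with clock $\ell$ and port value $y$. The approximation is built from first derivatives, so its total degree is at most $m-1$. The total error is at most $\sum_y\sqrt{\pi_\ell(y)}\,\|F_y\|/\sqrt D\le\|F\|/\sqrt D$. ∎

For a state $Z$, put $\sigma_\ell(Z)=\|Z-\mathbb E_\ell Z\|$. This measures its dependence on key $\ell$. It is unchanged by any unitary that is independent of that key.

**Lemma 4.** *Every state $Z$ during a run satisfies $\sum_{\ell=1}^L\sigma_\ell(Z)^2\le CK$.*

*Proof.* We follow the run with a polynomial approximation $F$, which is constant at the start. A call replaces $F$ by

$$F-(\xi_\ell-\xi_{\ell+1})\otimes\big(\langle\xi_\ell|F\rangle-\langle\xi_{\ell+1}|F\rangle\big).$$

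Approximate each inner product with a secret vector by Lemma 3. The error is at most $3\|F\|/\sqrt D$. The degree does not increase unless the call is to $S_0$ or $S_L$, and then it increases by at most one.

There are at most $K(L+1)$ calls. For our choice of $D$, each state $Z$ is therefore within $L^{-1/2}$ of a polynomial $F$ of degree at most $2K$ and norm at most $2$.

Split $F$ into components that are homogeneous in each key. They are mutually orthogonal, and $I-\mathbb E_\ell$ keeps exactly those of positive degree in key $\ell$. Each component involves at most $2K$ keys. Thus $\sum_\ell\sigma_\ell(F)^2\le2K\|F\|^2$, and the claim follows. ∎

### C. Information requires disturbance

Let $g'=g\pm\gamma e_{(\ell,a)}$, and use the same keys for $g$ and $g'$. Only $\xi=\xi_\ell$ changes. Primes will denote quantities for $g'$. We have $|\pi'_\ell/\pi_\ell-1|\le4\gamma$, and so $\delta=\xi'-\xi$ has norm at most $4\gamma$.

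A forward pass involves $\xi$ only through the block $P=S_\ell AS_{\ell-1}$, where $A$ is a known unitary. Backward passes are symmetric. Let $\sigma_i$ and $\sigma_i^+$ be the values of $\sigma_i(\cdot)$ at the start and at the end of the pass, in the run for $g$. By convention, set $\sigma_0=\sigma_{L+1}=1$.

**Lemma 5.** *If $Z$ is the state entering the block in the run for $g$, then*

$$\|(P'-P)Z\|\le C\gamma\big(\sigma_{\ell-1}+\sigma_\ell+\sigma_{\ell+1}+\sigma^+_\ell\big)+CD^{-1/2}.$$

*Proof.* We treat a forward pass, and write $\approx$ for equality up to $O(D^{-1/2})$ in norm. Put $u=\xi_{\ell-1}$, $v=\xi_{\ell+1}$ and $X=\mathbb E_\ell Z$. We have $\|Z-X\|=\sigma_\ell$, and $P'-P$ has operator norm at most $C\gamma$. It therefore suffices to bound $(P'-P)X$.

Define the ancilla vector $b=\langle u|X\rangle$ and the ancilla operator $\bar A=\mathbb E_\ell\langle\xi|A|\xi\rangle$. Lemma 3 with $m=0$ gives $\langle\xi|X\rangle\approx0$, so

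$$AS_{\ell-1}X\approx Y:=A(X-u\otimes b+\xi\otimes b).$$

The vector $Y$ has degree at most one in key $\ell$. By Lemma 3, $\langle\xi|Y\rangle$ is close to a function independent of that key, and hence to its mean $\bar Ab$. Applying $S_\ell$ gives

$$PX\approx\big[A(X-u\otimes b)+v\otimes\bar Ab\big]+J+(\xi-v)\otimes\zeta, \tag{S3}$$

where $J=(A-I\otimes\bar A)(\xi\otimes b)$ and $\zeta=\langle v|Y\rangle$. The bracket is independent of key $\ell$, and $\mathbb E_\ell J=0$. The same formula holds for $P'X$, with $\xi',\bar A',J',\zeta'$ in place of $\xi,\bar A,J,\zeta$.

We compare the two formulas. Put

$$J_y=(A-I\otimes\bar A)(|\ell,y,\phi_{\ell y}\rangle\otimes b),\qquad \bar A_y=\mathbb E_\ell\langle\ell,y,\phi_{\ell y}|A|\ell,y,\phi_{\ell y}\rangle .$$

Each $J_y$ is odd in $\phi_{\ell y}$ and independent of the other vectors of key $\ell$. The $J_y$ are therefore orthogonal, and $\|J\|^2=\sum_y\pi_\ell(y)\|J_y\|^2$. Consequently

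$$\|(A-I\otimes\bar A)(\delta\otimes b)\|\le4\gamma\|J\| .$$

Also $\bar A=\sum_y\pi_\ell(y)\bar A_y$ and $\|(\bar A_y-\bar A)b\|\le\|J_y\|$. Since $\pi'_\ell-\pi_\ell$ sums to zero,

$$\|(\bar A'-\bar A)b\|=\Big\|\sum_y(\pi'_\ell-\pi_\ell)(y)\,(\bar A_y-\bar A)b\Big\|\le4\gamma\|J\| .$$

These two estimates bound the changes in the bracket and in $J$. Because $v\perp\delta$, we also have $\zeta'-\zeta=\langle v|(A-I\otimes\bar A)(\delta\otimes b)\rangle$. Subtracting the two versions of (S3) yields

$$\|(P'-P)X\|\le C\gamma(\|J\|+\|\zeta\|)+CD^{-1/2}. \tag{S4}$$

It remains to bound $\zeta$ and $J$. The actual intermediate state $AS_{\ell-1}Z$ is within $\sigma_\ell+CD^{-1/2}$ of $Y$. If $\ell<L$, this pass has not yet used key $\ell+1$. The intermediate state is then within $\sigma_{\ell+1}$ of a vector independent of that key, and Lemma 3 gives

$$\|\zeta\|\le\sigma_\ell+\sigma_{\ell+1}+CD^{-1/2}.$$

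For $\ell=L$, this holds by our convention. Finally, $\sigma_\ell(PZ)=\sigma_\ell^+$. Applying $I-\mathbb E_\ell$ to (S3) therefore gives

$$\|J\|\le\sigma_\ell^++\sigma_\ell+\sqrt2\,\|\zeta\|+CD^{-1/2}.$$

Substitution in (S4) proves the lemma. ∎

### D. Information in one run

Telescope over the $K$ passes, and apply Lemma 5 and the Cauchy–Schwarz inequality. Then sum over $\ell$ using Lemma 4, with $D\ge L/\gamma^2$. The final states satisfy

$$\|\Psi'-\Psi\|^2\le\gamma^2I_\ell,\qquad\sum_{\ell=1}^LI_\ell\le CK^3. \tag{S5}$$

The numbers $I_\ell$ depend on the run and on $g$, but not on $a$ or on the sign of the change.

The affinity of two distributions is $\sum_x\sqrt{\mu(x)\mu'(x)}$. It is jointly concave, and for a measurement of two pure states it is at least the modulus of their overlap. The reports of the run for $g$ and $g'$ therefore have affinity at least $1-\gamma^2I_\ell/2$.

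### E. Many adaptive runs

Include the algorithm's random seed in the transcript, and condition on it where necessary.

First suppose that the keys are redrawn for every run. Let $N_\ell(g)$ be the expected sum of $I_\ell$ over the runs, under $g$. By (S5), $\sum_\ell N_\ell(g)\le CTK^3$.

Stop the algorithm just before any run that would make the sum of $\gamma^2I_\ell$ exceed $0.01$. Backward induction on the runs shows that the stopped transcripts for $g$ and $g'$ have affinity at least $0.995$. Their distance is thus at most $0.1$. Under $g$, stopping occurs with probability at most $100\gamma^2N_\ell(g)$. Coupling the stopped transcripts shows that the complete transcripts have distance at most

$$0.1+100\gamma^2N_\ell(g). \tag{S6}$$

We now show that reusing the keys changes each transcript distribution by at most $0.01$. We use the following concentration inequality [17]. On any finite product of unit spheres in $\mathbb C^D$, a function $q$ that is $\Lambda$-Lipschitz in the Euclidean metric satisfies

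$$\Pr\big[|q-\mathbb Eq|>x\big]\le2e^{-cDx^2/\Lambda^2}.$$

For a fixed run and a fixed set of reports, the probability of that set is such a function of the keys, with $\Lambda=CKL$.

Take $x=1/(300T)$. At any step, the histories of probability below $x2^{-BT}$ have total probability at most $x$. Given any other history, the conditional density of the keys is at most $2^{BT}/x$ times their original density. For every set of next reports, the conditional probability then differs from its fresh-key value by at most

$$x+2^{BT+1}x^{-1}e^{-cDx^2/\Lambda^2}\le2x,$$

by our choice of $D$. Coupling step by step bounds the distance between the transcripts by $3Tx=0.01$.

Together with (S6), this shows that layer $\ell$ contains an exposed coordinate only if $\gamma^2N_\ell(g)>10^{-3}$. At most $Cw\gamma^2TK^3$ coordinates are therefore exposed at any $g$. Lemma 1 gives $TK^3=\Omega(L/\gamma^2)=\Omega(sL/\epsilon)$. ∎

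## IV. Proof of Theorem 3

An unbiased estimate $\hat g$ of $\nabla f(\theta)$ with $\|\hat g\|_\infty\le2$ costs $L$ runs of the test (2). Alternatively, use the identity

$$\partial_jf(\theta)=f(\theta+\tfrac\pi4e_j)-f(\theta-\tfrac\pi4e_j)$$

and sample one of its two terms for each $j$. This gives such an estimate from $p$ energy measurements. It remains to show that $O(s_*/\epsilon)$ estimates suffice. Write $f^*=\min_{\mathcal X}f$.

For a $\lambda$-strongly convex function and estimates with $\mathbb E\|\hat g\|_2^2\le G^2$, projected SGD with weighted averaging has expected error at most $2G^2/(\lambda(N+1))$ after $N$ steps [18]. Here $G^2=4p$ and $\lambda=1/2$, so $N=O(p/\epsilon)$ suffices.

For the sparse bound we use restarted SMD, following [19]. We may assume $p\ge3$. Start at $\theta_0\in\mathcal X$, with mirror map proportional to $\|\theta-\theta_0\|_r^2$ and $r=1+1/\ln p$. After $N$ steps of size $\eta$, the averaged iterate $\bar\theta$ satisfies the standard bound [18]

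$$\mathbb Ef(\bar\theta)-f(\theta^\circ)\le\frac{C\log p\;\mathbb E\|\theta_0-\theta^\circ\|_1^2}{\eta N}+2\eta .$$

Suppose that $\mathbb E\|\theta_0-\theta^\circ\|_1^2\le64s\Delta$. Taking $\eta=\Delta/16$ and $N=O(s\log p/\Delta)$ gives

$$\mathbb Ef(\bar\theta)-f^*\le\Delta/4+\epsilon/2. \tag{S7}$$

Let $\theta_1\in\mathcal X$ keep the $s$ entries of $\bar\theta$ that are largest in magnitude. It is a closest $s$-sparse vector to $\bar\theta$, so $\|\theta_1-\theta^\circ\|_2\le2\|\bar\theta-\theta^\circ\|_2$. Sparsity and strong convexity then give

$$\mathbb E\|\theta_1-\theta^\circ\|_1^2\le8s\,\mathbb E\|\bar\theta-\theta^\circ\|_2^2\le64s\,(\Delta/4+\epsilon).$$

If $\Delta\ge4\epsilon$, we can thus restart from $\theta_1$ with $\Delta$ halved. Begin at $\theta_0=0$ with $\Delta=2^m\epsilon\in[2,4)$. At the stage with $\Delta=2\epsilon$, (S7) gives error $\epsilon$. The stage lengths form a geometric series with sum $O(s\log p/\epsilon)$. ∎

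The Corollary follows from Theorems 1 and 3. We finish with the polynomial-time algorithm for the hard family of Section II, with $L=s=1$. It samples a residual state, as in the selected projective quantum eigensolver [20].

Apply $W_1^\dagger HW_1$ to $|o\rangle$. The component in which the work and password registers return to zero is $M_g|o\rangle=-\frac12(|o\rangle+|g\rangle)$. Measure these registers, and measure the port in the $X$ basis. Accept if the registers are zero and the port string is nonzero. An accepted string is always the index of the nonzero entry of $g$. If $g\ne0$, acceptance has probability $\gamma^2/4$.

Thus $O(1/\epsilon)$ runs find this index with any desired constant probability. A further $O(1/\epsilon)$ runs of the test (2) at $\theta=0$ find its sign. Output the resulting vector, or $0$ if no string was accepted. On success the output is $g$, whose error is at most $\epsilon/2$. On failure the error is $O(\gamma^2)=O(\epsilon)$ by (S2). A small constant failure probability therefore gives expected error at most $\epsilon$, in time $\mathrm{poly}(n)/\epsilon$ apart from the calls to the circuit.
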